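\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\prd}{\mathscr{P}_2(\rd)}
\newcommand{\LT}[1]{\mathscr{L}_2(#1)}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\fu}{\mathfrak{u}}
\title{Semicontinuous bounds of the value function and feedback strategies of optimal accuracy in the Wasserstein space}
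\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with feedback control of nonlocal continuity equations on a finite horizon. Averboukh and Volkov showed that uniformly continuous functions satisfying $\eps$-proximal Bellman inequalities bound the value function. They also built approximately optimal strategies whose sampling steps are restricted from both sides. We obtain the bounds for arbitrary semicontinuous functions, testing only exact proximal gradients. Our main result turns each such supersolution into a memoryless strategy that works for all partitions of mesh at most $h$, with an explicit error independent of the supersolution. For Lipschitz data, the error is $O(\sqrt h)$ on bounded sets of measures, $o(\sqrt h)$ on compact sets and $O(h)$ for control-affine dynamics. Each of these three orders is optimal. For measures supported in a ball of $\rd$, the error is $O(h^{1/2+1/(2d+2)})$. Finally, we show that in general no single strategy serves all accuracies.

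\medskip\noindent\textbf{MSC (2020):} 49J52, 49L25, 49N35, 49M25, 93C20, 93C57.
\end{abstract}

\section{Introduction}
\paragraph{Overview of the main results.} Our purpose is to find out how accurately a sampled feedback can solve the problem
\begin{equation}\label{eq:payoff}
\text{minimize }\int_s^T L(t,m_t,u(t))\,dt+G(m_T)
\end{equation}
subject to
\begin{equation}\label{eq:dynamics}
\partial_t m_t+\operatorname{div}\big(f(t,x,m_t,u(t))m_t\big)=0,\quad u(t)\in U,\quad m_s=\mu\in\prd.
\end{equation}
The starting point is the work of Averboukh and Volkov \cite[Theorems 6.1 and 7.1]{AV}. They consider uniformly continuous functions that satisfy a Bellman inequality up to $C\eps$ on proximal $\eps$-sub- or supergradients. Such functions bound the value function, and an upper bound generates approximately optimal strategies. The guarantee requires the intervals between control corrections to be bounded from below as well as from above. The error depends on the modulus of continuity of the bound.

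We first weaken the hypotheses. The bounds remain valid for semicontinuous extended-valued functions, with no boundedness assumption, and the inequalities are needed only for $\eps=0$. These conditions are necessary and sufficient for monotonicity along motions (Theorems~\ref{th:super} and~\ref{th:sub}).

The main result is Theorem~\ref{th:feedback}. From any such supersolution $\varphi$ we construct a feedback strategy that is valid for \emph{every} partition of mesh at most $h$. For Lipschitz data, its payoff does not exceed
\[\varphi(s,\mu)+C\big((k+1)h+w_k\sqrt h\big).\]
Here the integer $k\ge0$ is at our disposal, $w_k$ is the Kolmogorov $k$-width of the set of admissible velocity fields, and $C$ does not depend on $\varphi$. Arbitrary moduli of continuity of $G$, and of $f$ and $L$ in time, are covered as well. Choosing $k$ gives the following errors (Corollary~\ref{cor:rates} and Theorem~\ref{th:sharp}).
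\begin{center}
\begin{tabular}{lll}
Setting & Error & Optimality\\\hline
bounded set of initial measures & $O(\sqrt h)$ & optimal\\
compact set of initial measures & $o(\sqrt h)$ & optimal, even for one measure\\
supports in a fixed ball & $O(h^{1/2+1/(2d+2)})$ & no order above $1/2+1/d$\\
control-affine $f$ or finite $U$ & $O(h)$ & optimal
\end{tabular}
\end{center}
The exact exponent in the third line remains open. Theorem~\ref{th:nouniversal} adds that the dependence of the strategy on $h$ cannot be removed.

Our strategy differs from the one in \cite{AV}. We apply the Moreau--Yosida penalty to a predicted position, determined by a small stock of controls that are yet to be used. An additional concave penalty makes it profitable to concentrate this stock on few controls. The strategy applies a control of which at least an amount $h$ is in stock.

\paragraph{Related works.} In finite dimensions, the description of monotonicity by proximal inequalities is classical \cite[Chapter 4]{CLSW}. Sampled strategies and control with a guide go back to Krasovskii and Subbotin \cite{KS}. Universal nearly optimal feedback by proximal aiming is due to Clarke, Ledyaev and Subbotin \cite{CLS}. For differential games, Subbotina \cite{Sub} showed that an exactly optimal universal strategy may fail to exist. Theorem~\ref{th:nouniversal} exhibits this effect with one player. Proximal aiming was transferred to~\eqref{eq:dynamics} in \cite{Vol} for stabilization and in \cite{AV} for optimal control.

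Bellman equations for controlled continuity equations are studied in \cite{BF,JMQ,AJZ}. In particular, \cite{AJZ} contains a comparison principle, and \cite{AH} identifies the value function as a minimal viscosity supersolution. Solution concepts with and without the parameter $\eps$ are compared in \cite{Jim}. Bertucci and Lions \cite{BL} treat unbounded solutions by a nonlinear Stegall lemma. Like them, we overcome the lack of compactness by a superdifferentiable perturbation. The perturbation used here keeps the subgradients proximal and inside the cone of optimal displacements, as the hypotheses of \cite{AV} require. These papers concern characterizations of solutions, whereas our main subject is the accuracy of sampled feedback.

For the Euler approximation of nonconvex differential inclusions in $\R^n$, order $1/2$ is due to Grammel \cite{Gra}. Order one is the subject of Sandberg's work \cite{San}, which is based on Carath\'eodory's theorem and is the closest predecessor of the last line of the table. Theorem~\ref{th:sharp} shows that order one fails in general for~\eqref{eq:dynamics}. The proof of Lemma~\ref{lm:atom} uses iterated rounding from discrepancy theory \cite{BeF,BG}, with the direction chosen by a trace argument as, for instance, in \cite{PV}. A static analogue of the first three lines of the table is Maurey's estimate for convex hulls and its improvement for compact sets by Makovoz \cite{Mak}.

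\paragraph{Structure of the paper.} Section~\ref{sect:notation} fixes the notation. Exact proximal subgradients are produced in Section~\ref{sect:nonsmooth}, and the control problem is set up in Section~\ref{sect:control}. Section~\ref{sect:bounds} gives the bounds of the value function. The strategy is constructed and estimated in Section~\ref{sect:feedback}, while Section~\ref{sect:sharp} contains the negative results. Routine estimates of trajectories are proved in the Appendix.

\section{General notation}\label{sect:notation}
\begin{itemize}
\item $\prd$ is the space of Borel probabilities on $\rd$ with finite second moment, and $W_2$ is the Wasserstein distance. We put $\varsigma(m)\triangleq W_2(m,\delta_0)$ and $\B_R\triangleq\{m:\varsigma(m)\le R\}$. The distance on $\R\times\prd$ is $(|t-s|^2+W_2^2(\mu,\nu))^{1/2}$.
\item $F\sharp\mu$ is the image of $\mu$ under $F$. The set of plans between $\mu$ and $\nu$ is $\Pi(\mu,\nu)$, and $\|\pi\|^2\triangleq\int|x-y|^2d\pi$.
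\item For a probability $\mu$, $\LT{\mu}$ is the Hilbert space of square integrable $\rd$-valued functions, with product $\langle\cdot,\cdot\rangle_\mu$ and norm $\|\cdot\|_\mu$.
\item $\dis^-(\mu)$ consists of the functions $c(F-\Id)$, where $c\ge0$, $F\in\LT{\mu}$ and the plan $(\Id,F)\sharp\mu$ is optimal. Also, $\dis^+(\mu)\triangleq-\dis^-(\mu)$.
\item A modulus is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A concave modulus is subadditive and satisfies $\omega(cr)\le c\,\omega(r)$ for $c\ge1$.
\end{itemize}

\section{Nonsmooth analysis}\label{sect:nonsmooth}
\subsection{Exact proximal sub- and superdifferentials}
\begin{definition}\label{def:prox}
Let $\phi$ be defined near $(s,\mu)\in\R\times\prd$ and finite at this point. A pair $(a,p)\in\R\times\LT{\mu}$ belongs to $\partial_P^-\phi(s,\mu)$ if, for some $\sigma\ge0$,
\[\phi(t,\nu)-\phi(s,\mu)\ge a(t-s)+\int p(x)\cdot(y-x)\,\pi(d(x,y))-\sigma\big(|t-s|^2+\|\pi\|^2\big)\]
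for all $(t,\nu)$ near $(s,\mu)$ and all $\pi\in\Pi(\mu,\nu)$. We put $\partial_P^+\phi\triangleq-\partial_P^-(-\phi)$.
\end{definition}

If $(a,p)\in\partial_P^-\phi(s,\mu)$, then $(a,(\Id,p^\top)\sharp\mu)$ is a proximal $\eps$-subgradient in the sense of \cite[Definition 3.2]{AV} for every $\eps\geq 0$, and its barycenter is $p^\top$.

\subsection{Subgradients generated by the Moreau--Yosida regularization}
We need the following case of the Borwein--Preiss principle \cite[Theorem 2.5.2]{BZ}. Let $(N,\mathsf d)$ be a bounded complete metric space. Let $\Theta:N\to(-\infty,+\infty]$ be lower semicontinuous, bounded from below and not identically $+\infty$. Given $\delta>0$ and a summable sequence of numbers $\delta_j>0$, there are points $z,z_1,z_2,\ldots\in N$ such that $\Theta(z)\le\inf\Theta+\delta$ and $z$ minimizes $\Theta+\sum_{j\ge1}\delta_j\mathsf d^2(\cdot,z_j)$.

\begin{lemma}\label{lm:exact}
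Let $N\subset\R\times\prd$ be closed and bounded. Let $\phi:N\to(-\infty,+\infty]$ be lower semicontinuous, bounded from below and not identically $+\infty$. Given $(t,m)\in N$ and $A,B,\delta>0$, there is a point $(t',\nu)\in N$ at which the expression
\[\phi(t',\nu)+B|t-t'|^2+AW_2^2(m,\nu)\]
is within $\delta$ of its infimum over $N$, and which has the following property. If $(t',\nu)$ is interior to $N$ and $\pi\in\Pi(m,\nu)$ is optimal, then some $(a,p)\in\partial_P^-\phi(t',\nu)$ satisfies $p\in\dis^-(\nu)$, $|a-2B(t-t')|\le\delta$ and
\[\Big|\langle p,v\rangle_\nu-2A\int(x-y)\cdot v(y)\,\pi(d(x,y))\Big|\le\delta\|v\|_\nu,\qquad v\in\LT{\nu}.\]
\end{lemma}
\begin{proof}
Apply the Borwein--Preiss principle with $2\operatorname{diam}(N)\sum_j\delta_j\le\delta$. It gives a $\delta$-minimizer $(t',\nu)$ that minimizes
\begin{equation}\label{eq:perturbed}
(\theta,\nu')\mapsto\phi(\theta,\nu')+\sum_{j\ge0}\big[B_j|t_j-\theta|^2+A_jW_2^2(\nu_j,\nu')\big].
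\end{equation}
Here $(t_0,\nu_0,A_0,B_0)=(t,m,A,B)$, while $(t_j,\nu_j)\in N$ and $A_j=B_j=\delta_j$ for $j\ge1$. Choose optimal plans $\pi_j\in\Pi(\nu_j,\nu)$ with $\pi_0=\pi$, and put $F_j(y)\triangleq\int x\,\pi_j(dx|y)$. By Jensen's inequality, $\|F_j-\Id\|_\nu\le\operatorname{diam}(N)$. Therefore, the pair
\[a\triangleq2\sum_{j\ge0}B_j(t_j-t'),\qquad p\triangleq2\sum_{j\ge0}A_j(F_j-\Id)\]
satisfies both required estimates.

Let $\varpi\in\Pi(\nu,\nu')$. Integration of $|x-z|^2$ against $\pi_j(dx|y)\varpi(d(y,z))$ gives
\[W_2^2(\nu_j,\nu')\le W_2^2(\nu_j,\nu)-2\int(F_j(y)-y)\cdot(z-y)\,d\varpi+\|\varpi\|^2.\]
Since $(t',\nu)$ minimizes~\eqref{eq:perturbed}, we obtain $(a,p)\in\partial_P^-\phi(t',\nu)$ with $\sigma=\sum_j(A_j+B_j)$.

It remains to show that $p\in\dis^-(\nu)$. A plan between elements of $\prd$ is optimal if and only if it is concentrated on a cyclically monotone set \cite[Theorem 6.1.4]{AGS}. Thus, $\sum_{i=1}^n x_i\cdot(y_{i+1}-y_i)\le0$, where $y_{n+1}=y_1$, whenever the pairs $(x_i,y_i)$ lie in a suitable set of full $\pi_j$-measure. Integrate each $x_i$ against $\pi_j(\cdot|y_i)$. We get a set of full $\nu$-measure, common to all $j$, on which $\sum_jA_j|F_j|<\infty$ and
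\[\sum_{i=1}^nF_j(y_i)\cdot(y_{i+1}-y_i)\le0.\]
This inequality passes to $F\triangleq\sum_jA_jF_j/\sum_jA_j$. Hence, $(\Id,F)\sharp\nu$ is optimal, and $p$ is a positive multiple of $F-\Id$.
\end{proof}

\section{Controlled continuity equation}\label{sect:control}
The following conditions are in force throughout the paper.
\begin{enumerate}[label=(C\arabic*)]
\item $U$ is a compact metric space, and $f$ and $L$ are continuous.
\item $|f(s,x,m,u)-f(t,x,m,u)|\le\omega_f(|s-t|)(1+|x|+\varsigma(m))$ for a modulus $\omega_f$.
\item $|f(t,x,m,u)-f(t,x',m',u)|\le C_f(|x-x'|+W_2(m,m'))$.
\item $L$ is $C_L$-Lipschitz in $m$. For each $R$, it has a modulus of continuity $\omega_L$ in $t$ that is common to all $m\in\B_R$ and $u\in U$.
\item $G$ is uniformly continuous on each ball $\B_R$.
\end{enumerate}
This is the setting of \cite{AV}. The continuity of $f$ in $u$ and the modulus $\omega_L$, which are used there, are listed explicitly. By (C5), $G$ is bounded on $\B_R$ and has a concave modulus of continuity $\omega_G$ on this ball. By (C1) and (C3), $|f(t,x,m,u)|\le C_1(1+|x|+\varsigma(m))$ for some $C_1$.

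Let $\mathcal U$ be the set of relaxed controls, that is, of measures on $[0,T]\times U$ whose first marginal is the Lebesgue measure. It is compact and metrizable in the narrow topology, and piecewise constant ordinary controls are dense in it \cite{War}. The motion generated by $\xi\in\mathcal U$ from $(s,\mu)$ is $m_t=m_t[s,\mu,\xi]=X_t\sharp\mu$, where the flow $X_t=X_t[s,\mu,\xi]$ solves
\[X_t(x)=x+\int_{[s,t]\times U}f(\theta,X_\theta(x),m_\theta,u)\,\xi(d(\theta,u));\]
see \cite[Section 4]{AV}. We put
\begin{gather*}
I_t[s,\mu,\xi]\triangleq\int_{[s,t]\times U}L(\theta,m_\theta,u)\,\xi(d(\theta,u)),\\
J[s,\mu,\xi]\triangleq I_T[s,\mu,\xi]+G(m_T),\qquad \Val(s,\mu)\triangleq\inf_{\xi\in\mathcal U}J[s,\mu,\xi].
\end{gather*}
A constant control is denoted by its value.

\begin{proposition}\label{prop:motion}
The quantities $m_t[s,\mu,\xi]$ and $I_t[s,\mu,\xi]$ are jointly continuous in $(s,t,\mu,\xi)$. Motions starting in a bounded set remain in a bounded set. For every $R$ there is $M\ge1$ with the following properties.
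\begin{enumerate}[label=(\roman*)]
\item If $m\in\B_R$, then $\|f(t,\cdot,m,u)\|_m\le M$ and $|L(t,m,u)|\le M$. If $Z,Z'\in\LT{\pi}$ have laws $m,m'\in\B_R$, then
\begin{equation}\label{eq:lip}
\|f(t,Z,m,u)-f(t',Z',m',u)\|_\pi\le M\omega_f(|t-t'|)+2C_f\|Z-Z'\|_\pi.
\end{equation}
\item Let a motion from $(s,\mu)$ stay in $\B_R$ on $[s,s+\tau]$, $\tau>0$. Then $\|X_{s+\tau}-\Id\|_\mu\le M\tau$. Moreover, there is a finitely supported measure $\beta\ge0$ on $U$ of mass $\tau$ such that
\begin{equation}\label{eq:expansion}
\begin{split}
\Big\|X_{s+\tau}-\Id-\int_Uf(s,\cdot,\mu,u)\beta(du)\Big\|_\mu&\le M\tau(\tau+\omega_f(\tau)),\\
\Big|I_{s+\tau}-\int_UL(s,\mu,u)\beta(du)\Big|&\le M\tau(\tau+\omega_L(\tau)).
\end{split}
\end{equation}
For a constant control $u$, one can take $\beta=\tau\delta_u$.
\end{enumerate}
\end{proposition}
The proof is given in the Appendix. It follows that $\Val$ is continuous and that the infimum defining it is attained.

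A set $Q\subset[0,T]\times\prd$ is called \emph{invariant} if $(t,m_t[s,\mu,\xi])\in Q$ whenever $(s,\mu)\in Q$, $t\in[s,T]$ and $\xi\in\mathcal U$. A \emph{domain} is a relatively open invariant set. The whole space is a domain. By Proposition~\ref{prop:motion} and the compactness of $\mathcal U$, so is
\[\Omega_R\triangleq\big\{(s,\mu):\ \varsigma(m_t[s,\mu,\xi])<R\text{ for all }t\in[s,T],\ \xi\in\mathcal U\big\}.\]
Every bounded set of positions lies in some $\Omega_R$.

\section{Upper and lower bounds of the value function}\label{sect:bounds}
The Hamiltonian of problem~\eqref{eq:payoff},~\eqref{eq:dynamics} is
\[H(s,\mu,p)\triangleq\min_{u\in U}\big[\langle p,f(s,\cdot,\mu,u)\rangle_\mu+L(s,\mu,u)\big].\]
In this section, $\Omega$ is an arbitrary domain.

\begin{definition}\label{def:solution}
A lower semicontinuous function $\varphi:\Omega\to(-\infty,+\infty]$ is a \emph{proximal supersolution} if
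\begin{itemize}
\item $a+H(s,\mu,p)\le0$ whenever $(s,\mu)\in\Omega$, $0<s<T$, $(a,p)\in\partial_P^-\varphi(s,\mu)$ and $p\in\dis^-(\mu)$;
\item $\varphi(0,\mu)=\liminf_{t\downarrow0,\,\nu\to\mu}\varphi(t,\nu)$ whenever $(0,\mu)\in\Omega$.
\end{itemize}
An upper semicontinuous function $\psi:\Omega\to[-\infty,+\infty)$ is a \emph{proximal subsolution} if it satisfies these conditions with $\ge$, $\partial_P^+$, $\dis^+$, $\limsup$ in place of $\le$, $\partial_P^-$, $\dis^-$, $\liminf$.
\end{definition}
The second condition is automatic for continuous functions. It is present because no inequality is imposed at $s=0$.

\begin{theorem}\label{th:super}
A lower semicontinuous function $\varphi:\Omega\to(-\infty,+\infty]$ is a proximal supersolution if and only if, for all $(s,\mu)\in\Omega$ and $\theta\in[s,T]$, there is $\xi\in\mathcal U$ such that
\begin{equation}\label{eq:stable}
\varphi(\theta,m_\theta[s,\mu,\xi])+I_\theta[s,\mu,\xi]\le\varphi(s,\mu).
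\end{equation}
\end{theorem}
\begin{proof}
Assume~\eqref{eq:stable}, and let $(a,p)\in\partial_P^-\varphi(s,\mu)$. Take $\theta=s+\tau$ and use the plan $(\Id,X_{s+\tau})\sharp\mu$ in Definition~\ref{def:prox}. By~\eqref{eq:expansion}, $0\ge\tau(a+H(s,\mu,p))+o(\tau)$, which gives the first condition. The second follows from lower semicontinuity and~\eqref{eq:stable} with $s=0$, $\theta\downarrow0$.

Now let $\varphi$ be a proximal supersolution. We may assume that $\varphi(s,\mu)<\infty$ and $s<\theta$. First, suppose that $0<s<\theta<T$. The set
\[K\triangleq\{(t,m_t[s,\mu,\xi]):\ t\in[s,\theta],\ \xi\in\mathcal U\}\]
is compact. Hence, for some $r_0>0$, its closed $r_0$-neighborhood $N$ lies in $\Omega\cap((0,T)\times\prd)$, and $\varphi$ is bounded from below on $N$ by a number $b$. Take $R$ with $N\subset[0,T]\times\B_R$ and the corresponding $M$. Put
\[M_0\triangleq\varphi(s,\mu)+T(M+1),\qquad M_1\triangleq M_0+1-b.\]
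Fix $0<\eta<\min\{r_0,1/(C_L+2)\}$, and let $A(t)\triangleq M_1\eta^{-2}e^{4C_f(T-t)}$. Choose $B\ge M_1\eta^{-2}$ so large that
\[2A(0)M\omega_f\big(\sqrt{M_1/B}\big)+\omega_L\big(\sqrt{M_1/B}\big)\le\eta.\]
For $(t,m)\in K$, define
\[\Phi(t,m)\triangleq\inf_{(t',\nu)\in N}\big[\varphi(t',\nu)+B|t-t'|^2+A(t)W_2^2(m,\nu)\big].\]
If $\Phi(t,m)\le M_0$, then every $1$-minimizer $(t',\nu)$ lies within distance $\eta$ of $(t,m)$ and satisfies $|t-t'|\le\sqrt{M_1/B}$. In particular, it is interior to $N$.

Let $(t,m)\in K$, $\Phi(t,m)\le M_0$ and $0<\tau\le\min\{1,\theta-t\}$. Take $(t',\nu)$ and $\pi$ from Lemma~\ref{lm:exact} with $A=A(t)$ and $\delta=\tau^2$. Put $r\triangleq W_2(m,\nu)\le\eta$. The supersolution inequality provides $u\in U$ such that
\[2B(t-t')+2A(t)\int(x-y)\cdot f(t',y,\nu,u)\,d\pi+L(t',\nu,u)\le(1+M)\tau^2.\]
By~\eqref{eq:lip}, (C4) and the choice of $B$,
\[\begin{split}
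S&\triangleq2B(t-t')-4C_fA(t)r^2+2A(t)\int(x-y)\cdot f(t,x,m,u)\,d\pi+L(t,m,u)\\
&\le(1+M)\tau^2+(C_L+1)\eta.
\end{split}\]
Let $X\triangleq X_{t+\tau}[t,m,u]$. Due to~\eqref{eq:expansion},
\[W_2^2(X\sharp m,\nu)\le\int|X(x)-y|^2d\pi=r^2+2\tau\int(x-y)\cdot f(t,x,m,u)\,d\pi+o(\tau).\]
We use $(t',\nu)$ as a competitor in the definition of $\Phi(t+\tau,X\sharp m)$. Since $A'=-4C_fA$, this gives
\[\Phi(t+\tau,X\sharp m)+I_{t+\tau}[t,m,u]\le\Phi(t,m)+\tau^2+\tau S+o(\tau).\]
For fixed $\eta$ and $B$, the remainders are uniform in $t,m,t',\nu,u$. Thus, for all sufficiently small $\tau$, the right-hand side is at most $\Phi(t,m)+(C_L+2)\eta\tau$.

Take $\tau=(\theta-s)/n$ with $n$ large, and iterate from $(s,\mu)$. Initially, $\Phi\le\varphi(s,\mu)$. Each step increases $\Phi$ by at most $(M+1)\tau$, so the condition $\Phi\le M_0$ persists. We obtain a control $\xi_\eta$ with
\[\Phi(\theta,m_\theta[s,\mu,\xi_\eta])+I_\theta[s,\mu,\xi_\eta]\le\varphi(s,\mu)+(C_L+2)T\eta.\]
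An $\eta$-minimizer $(t_\eta,\nu_\eta)$ for this value of $\Phi$ is within $\eta$ of $(\theta,m_\theta[s,\mu,\xi_\eta])$, and
\[\varphi(t_\eta,\nu_\eta)+I_\theta[s,\mu,\xi_\eta]\le\varphi(s,\mu)+(C_L+2)T\eta+\eta.\]
Let $\eta\to0$ along a sequence for which $\xi_\eta$ converges. Proposition~\ref{prop:motion} and lower semicontinuity yield~\eqref{eq:stable}.

The same passage to the limit along $\theta_n\uparrow T$ covers the case $s>0$, $\theta=T$. For $s=0$, apply it to initial positions $(s_n,\mu_n)\to(0,\mu)$ with $s_n>0$ and $\varphi(s_n,\mu_n)\to\varphi(0,\mu)$.
\end{proof}

\begin{theorem}\label{th:sub}
An upper semicontinuous function $\psi:\Omega\to[-\infty,+\infty)$ is a proximal subsolution if and only if
\begin{equation}\label{eq:increase}
\psi(\theta,m_\theta[s,\mu,\xi])+I_\theta[s,\mu,\xi]\ge\psi(s,\mu)
\end{equation}
for all $(s,\mu)\in\Omega$, $\theta\in[s,T]$ and $\xi\in\mathcal U$.
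\end{theorem}
\begin{proof}
The function $\psi$ is a proximal subsolution exactly when, for each $u\in U$, the function $-\psi$ is a proximal supersolution for the control set $\{u\}$ and the running cost $-L$. By Theorem~\ref{th:super}, this is equivalent to~\eqref{eq:increase} for constant controls. The inequality extends to piecewise constant controls by concatenation. It extends to all of $\mathcal U$ by density and upper semicontinuity.
\end{proof}

\begin{corollary}\label{cor:bounds}
If $\varphi$ is a proximal supersolution with $\varphi(T,\cdot)\ge G$, then $\Val\le\varphi$ on $\Omega$. If $\psi$ is a proximal subsolution with $\psi(T,\cdot)\le G$, then $\psi\le\Val$ on $\Omega$. The value function is the only function on $\Omega$ that is both a proximal sub- and supersolution and equals $G$ at time $T$.
\end{corollary}
\begin{proof}
For the bounds, take $\theta=T$ in~\eqref{eq:stable} and~\eqref{eq:increase}. The continuous function $\Val$ satisfies~\eqref{eq:stable} along an optimal control and~\eqref{eq:increase} by concatenation of controls.
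\end{proof}

\begin{remark}\label{rem:AV}
In \cite[Theorems 6.1 and 7.1]{AV}, motions from a set $D_0$ stay in a ball $D=\B_R$, and the functions are given on $[0,T]\times\B_{R+1}$. This set contains the domain $\Omega_{R+1}$, which contains $[0,T]\times D_0$. Letting $\eps\to0$ in the hypotheses of those theorems gives Definition~\ref{def:solution} on $\Omega_{R+1}$. So, our results apply to every function admitted there.
\end{remark}

\section{Feedback strategies and their accuracy}\label{sect:feedback}
A feedback strategy is any map $\fu:[0,T]\times\prd\to U$. Let $\Delta=\{s_i\}_{i=0}^n$ be a partition of $[s_*,T]$ with mesh $|\Delta|\triangleq\max_i(s_{i+1}-s_i)$. Starting from $m_{s_*}=\mu_*$, we apply the constant control $\fu[s_i,m_{s_i}]$ on each interval $[s_i,s_{i+1})$. The resulting payoff is denoted by $\mathfrak J[s_*,\mu_*,\fu,\Delta]$.

In this section, we fix
\begin{itemize}
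\item a domain $\Omega\subset[0,T]\times\B_R$, together with $M$, $\omega_L$ and $\omega_G$ corresponding to $R$;
\item a proximal supersolution $\varphi$ on $\Omega$ with $\varphi(T,\cdot)\ge G$;
\item a nonempty invariant set $Q\subset\Omega$, not necessarily open.
\end{itemize}
For an integer $k\ge0$, the width of the set of velocities is
\[w_k(Q)\triangleq\sup_{(s,\mu)\in Q}\ \inf_{\dim E\le k}\ \max_{u\in U}\ \dist\big(f(s,\cdot,\mu,u),E\big),\]
where $E$ runs over linear subspaces of $\LT{\mu}$. Clearly, $w_k(Q)\le M$. Given $k$ and $h>0$ with $2(k+2)h\le1$, put
\begin{equation}\label{eq:parameters}
\ell\triangleq2(k+2)h,\qquad\eps\triangleq\ell+\omega_f(\ell)+w_k(Q)\sqrt h,\qquad\E\triangleq\eps+\omega_G(\eps)+\omega_L(\ell).
\end{equation}
We also need
\[\rho\triangleq w_k(Q)+M\omega_f(\ell)+\ell,\qquad A(s)\triangleq\frac{\eps+\omega_G(\eps)}{\eps^2}\,e^{(4C_f+2)(T-s)}.\]
Below, $C$ denotes constants depending only on $T$, $M$, $C_f$ and $C_L$. Notice that
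\begin{equation}\label{eq:scales}
\rho^2h\le M^2\eps^2,\qquad A(s)\eps^2\le C\E,\qquad 1/A(s)\le\eps.
\end{equation}

A \emph{stock} is a finitely supported measure $\alpha\ge0$ on $U$ of mass $\ell$. For $(s,\mu)\in Q$ with $s\le T-\ell$, the displacement and the cost predicted by $\alpha$ are
\[\begin{split}
V(s,\mu,\alpha)&\triangleq\frac1\ell\int_s^{s+\ell}\!\!\int_Uf(t,\cdot,\mu,u)\,\alpha(du)\,dt\in\LT{\mu},\\
\Lambda(s,\mu,\alpha)&\triangleq\frac1\ell\int_s^{s+\ell}\!\!\int_UL(t,\mu,u)\,\alpha(du)\,dt.
\end{split}\]
Both expressions are linear in $\alpha$, and for a stock they are bounded by $M\ell$. The dispersion of a stock is penalized by
\[P(\alpha)\triangleq\sum_{u\in U}\chi(\alpha\{u\}),\qquad
\chi(a)\triangleq\begin{cases}2ha-a^2,&0\le a\le h,\\ h^2,&a\ge h.\end{cases}\]
The function $\chi$ is nondecreasing and $2h$-Lipschitz. Hence, $0\le P(\alpha)\le2h\ell$. Removing mass does not increase $P$, while adding mass $\tau$ increases it by at most $2h\tau$.

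Call $(\alpha,\pi)$ \emph{admissible} at $(s,\mu)$ if $\alpha$ is a stock and $\pi\in\Pi(\mu,\nu)$, where $(s+\ell,\nu)\in\Omega$ and $\varphi(s+\ell,\nu)<\infty$. For such a pair, define
\begin{equation}\label{eq:Gamma}
\begin{split}
r&\triangleq\Big(\int|x+V(s,\mu,\alpha)(x)-y|^2\,\pi(d(x,y))\Big)^{1/2},\\
\Gamma(s,\mu;\alpha,\pi)&\triangleq\varphi(s+\ell,\nu)+\Lambda(s,\mu,\alpha)+A(s)\big[r^2+2\rho^2P(\alpha)\big].
\end{split}
\end{equation}
The triangle inequality gives
\begin{equation}\label{eq:near}
W_2(\mu,\nu)\le\|\pi\|\le r+M\ell.
\end{equation}
Let $\Psi(s,\mu)$ be the infimum of $\Gamma$ over admissible pairs, with $\inf\varnothing=+\infty$. By Corollary~\ref{cor:bounds}, $\varphi$ is bounded from below on $\Omega$, so $\Psi>-\infty$.

\begin{lemma}\label{lm:atom}
For every admissible pair $(\alpha,\pi)$, there is a stock $\tilde\alpha$ that has an atom of mass at least $h$ and satisfies $\Gamma(s,\mu;\tilde\alpha,\pi)\le\Gamma(s,\mu;\alpha,\pi)$.
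\end{lemma}
\begin{proof}
Suppose that $\alpha=\sum_{i=1}^Na_i\delta_{u_i}$ with distinct $u_i$ and $0<a_i<h$. Then $N>\ell/h=2(k+2)$. Put $e_i\triangleq V(s,\mu,\delta_{u_i})$ and $c_i\triangleq\Lambda(s,\mu,\delta_{u_i})$. Each $e_i$ is within $M\omega_f(\ell)$ of $f(s,\cdot,\mu,u_i)$. Hence, there is a subspace $E$ with $\dim E\le k$ such that
\[e_i=e_i'+e_i'',\qquad e_i'\in E,\qquad\|e_i''\|_\mu\le\rho.\]
The space
\[\mathcal Z\triangleq\Big\{b\in\R^N:\ \sum_ib_i=0,\ \sum_ib_ic_i=0,\ \sum_ib_ie_i'=0\Big\}\]
has dimension at least $N-k-2>N/2$. The nonnegative quadratic form $b\mapsto\|\sum_ib_ie_i''\|_\mu^2$ has trace at most $N\rho^2$. The sum of its values over an orthonormal basis of $\mathcal Z$ does not exceed this trace. So, some unit vector $b\in\mathcal Z$ satisfies
\[\Big\|\sum_ib_ie_i\Big\|_\mu^2=\Big\|\sum_ib_ie_i''\Big\|_\mu^2\le2\rho^2.\]
Consider the stocks $\alpha_\theta\triangleq\sum_i(a_i+\theta b_i)\delta_{u_i}$. Let $\theta$ run over the compact interval on which all the weights lie in $[0,h]$. On this interval, $\Gamma(s,\mu;\alpha_\theta,\pi)$ is a polynomial of degree at most two. Its coefficient of $\theta^2$ equals
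\[A(s)\Big(\Big\|\sum_ib_ie_i\Big\|_\mu^2-2\rho^2\Big)\le0.\]
By concavity, its value at one of the endpoints is not greater than its value at $\theta=0$. At that endpoint, either a weight equals $h$, and we are done, or the number of atoms has decreased. In the latter case we repeat the argument, which can happen only finitely many times.
\end{proof}

Now we define the strategy $\fu_{h,k}$. Let $(s,\mu)\in Q$, $s\le T-\ell$ and $\Psi(s,\mu)<\infty$. By Lemma~\ref{lm:atom} and the compactness of $U$, we can fix admissible pairs $(\alpha_n,\pi_n)$ and a convergent sequence $u_n\in U$ with
\begin{equation}\label{eq:sequence}
\Gamma(s,\mu;\alpha_n,\pi_n)\to\Psi(s,\mu),\qquad\alpha_n\{u_n\}\ge h.
\end{equation}
We put
\[\fu_{h,k}[s,\mu]\triangleq\lim_{n\to\infty}u_n.\]
At all other positions, the strategy is arbitrary.

\begin{theorem}\label{th:feedback}
For every $(s_*,\mu_*)\in Q$ and every partition $\Delta$ of $[s_*,T]$ with $|\Delta|\le h$,
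\[\mathfrak J[s_*,\mu_*,\fu_{h,k},\Delta]\le\varphi(s_*,\mu_*)+C\big(\eps+\omega_G(\eps)+\omega_L(\ell)\big).\]
Here $\ell$ and $\eps$ are given by~\eqref{eq:parameters}, and $C$ depends only on $T$, $M$, $C_f$ and $C_L$.
\end{theorem}

For $k=0$, the error tends to zero with $h$. In view of Remark~\ref{rem:AV}, the guarantee of \cite[Theorem 6.1]{AV} is thus achieved with no lower bound on the steps. The reason is that the error in the next lemma is proportional to the length of the step, however short the step is.

\begin{lemma}\label{lm:step}
Let $(s,\mu)\in Q$, $0<\tau\le h$, $s+\tau\le T-\ell$ and $\Psi(s,\mu)<\infty$. Then, for $u=\fu_{h,k}[s,\mu]$,
\[\Psi(s+\tau,m_{s+\tau}[s,\mu,u])+I_{s+\tau}[s,\mu,u]\le\Psi(s,\mu)+C\tau\E.\]
\end{lemma}
\begin{proof}
For $v\in U$, write $e(v)\triangleq f(s,\cdot,\mu,v)$ and $c(v)\triangleq L(s,\mu,v)$. By dominated convergence, $e:U\to\LT{\mu}$ is continuous. Take any $n$ in~\eqref{eq:sequence} so large that
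\[\|e(u_n)-e(u)\|_\mu+|c(u_n)-c(u)|\le\ell.\]
Let $(\alpha,\pi)\triangleq(\alpha_n,\pi_n)$, and let $\nu$ and $r$ be as in~\eqref{eq:Gamma}. Functions of $x$ or of $y$ are regarded as elements of $\LT{\pi}$; in particular, $e(v)$ is a function of $x$. We write $O(z)$ for a number or an element of $\LT{\pi}$ whose norm is at most $Cz$.

First, consider the actual motion. Put $X\triangleq X_{s+\tau}[s,\mu,u]$, $\mu'\triangleq X\sharp\mu$ and $I\triangleq I_{s+\tau}[s,\mu,u]$. By~\eqref{eq:expansion},
\begin{equation}\label{eq:actual}
X(x)-x=\tau e(u_n)+O(\tau\eps),\qquad I=\tau c(u_n)+O(\tau\E).
\end{equation}

Next, Theorem~\ref{th:super} gives a guide motion from $(s+\ell,\nu)$ on $[s+\ell,s+\ell+\tau]$. Its flow $Y$, endpoint $\nu'\triangleq Y\sharp\nu$ and cost $I^g$ satisfy
\begin{equation}\label{eq:guide}
\varphi(s+\ell+\tau,\nu')+I^g\le\varphi(s+\ell,\nu).
\end{equation}
Let $\beta$ be the measure of mass $\tau$ that Proposition~\ref{prop:motion}(ii) assigns to this motion. From~\eqref{eq:expansion},~\eqref{eq:lip}, (C4) and~\eqref{eq:near}, we get
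\begin{equation}\label{eq:guide2}
\begin{split}
\Big\|Y(y)-y-\int_Ue\,d\beta\Big\|_\pi&\le2C_f\tau r+C\tau\eps,\\
\Big|I^g-\int_Uc\,d\beta\Big|&\le C_L\tau r+C\tau\E.
\end{split}
\end{equation}

We remove the spent control from the stock and add the controls of the guide:
\[\alpha'\triangleq\alpha-\tau\delta_{u_n}+\beta,\qquad\pi'\triangleq\big((x,y)\mapsto(X(x),Y(y))\big)\sharp\pi.\]
Since $\alpha\{u_n\}\ge h\ge\tau$, the measure $\alpha'$ is a stock. The pair $(\alpha',\pi')$ is admissible at $(s+\tau,\mu')$, and
\begin{equation}\label{eq:penalty}
P(\alpha')\le P(\alpha)+2h\tau.
\end{equation}
We claim that
\begin{equation}\label{eq:prediction}
\begin{split}
V(s+\tau,\mu',\alpha')(X(x))-V(s,\mu,\alpha)(x)&=\int_Ue\,d\beta-\tau e(u_n)+O(\tau\eps),\\
\Lambda(s+\tau,\mu',\alpha')-\Lambda(s,\mu,\alpha)&=\int_Uc\,d\beta-\tau c(u_n)+O(\tau\E).
\end{split}
\end{equation}
To see this, change the arguments one at a time.
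\begin{itemize}
\item Replacing $(X(x),\mu')$ with $(x,\mu)$ changes $V$ by at most $2C_fM\tau\ell$ and $\Lambda$ by at most $C_LM\tau\ell$.
\item Replacing $s+\tau$ with $s$ changes them by at most $M\tau\omega_f(\ell)$ and $\tau\omega_L(\ell)$. Here we use the identity $\int_{s+\tau}^{s+\tau+\ell}g-\int_s^{s+\ell}g=\int_s^{s+\tau}(g(t+\ell)-g(t))\,dt$.
\item By linearity, what remains is $V(s,\mu,\beta-\tau\delta_{u_n})$ and $\Lambda(s,\mu,\beta-\tau\delta_{u_n})$. They differ from the main terms in~\eqref{eq:prediction} by at most $2M\tau\omega_f(\ell)$ and $2\tau\omega_L(\ell)$.
\end{itemize}

Let $r'$ be the quantity in~\eqref{eq:Gamma} for $(s+\tau,\mu';\alpha',\pi')$, that is,
\[r'=\|X(x)+V(s+\tau,\mu',\alpha')(X(x))-Y(y)\|_\pi.\]
The main terms in~\eqref{eq:actual},~\eqref{eq:guide2} and~\eqref{eq:prediction} cancel. Therefore,
\begin{gather*}
r'\le(1+2C_f\tau)r+C\tau\eps,\\
I+\Lambda(s+\tau,\mu',\alpha')\le I^g+\Lambda(s,\mu,\alpha)+C_L\tau r+C\tau\E.
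\end{gather*}
The inequality $(a+b)^2\le(1+\tau)a^2+(1+\tau^{-1})b^2$ gives $(r')^2\le e^{(4C_f+1)\tau}r^2+C\tau\eps^2$. By~\eqref{eq:scales}, $C_Lr\le A(s+\tau)r^2+C_L^2\eps/4$. Combining these estimates with~\eqref{eq:guide},~\eqref{eq:penalty} and~\eqref{eq:scales}, we obtain
\[\begin{split}
\Gamma(s+\tau,\mu';\alpha',\pi')+I\le{}&\varphi(s+\ell,\nu)+\Lambda(s,\mu,\alpha)\\
&+A(s+\tau)\big[(e^{(4C_f+1)\tau}+\tau)r^2+2\rho^2P(\alpha)\big]+C\tau\E.
\end{split}\]
Since $e^{(4C_f+1)\tau}+\tau\le e^{(4C_f+2)\tau}=A(s)/A(s+\tau)$, it follows that
\[\Psi(s+\tau,\mu')+I\le\Gamma(s,\mu;\alpha_n,\pi_n)+C\tau\E.\]
The left-hand side does not depend on $n$. It remains to let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:feedback}]
We may assume that $\varphi(s_*,\mu_*)<\infty$. If $(s,\mu)\in\Omega$ and $T-s\le2\ell$, then, for every $\xi\in\mathcal U$,
\begin{equation}\label{eq:short}
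|J[s,\mu,\xi]-G(\mu)|\le2M\ell+\omega_G(2M\ell)\le C\E.
\end{equation}
If $s_*>T-\ell$, this and the inequality $\Val\le\varphi$ prove the theorem. So, let $s_*\le T-\ell$.

First, we estimate $\Psi$ at the initial position. Take a motion satisfying~\eqref{eq:stable} on $[s_*,s_*+\ell]$. Let $\pi\triangleq(\Id,X_{s_*+\ell})\sharp\mu_*$, and let $\alpha$ be the measure given by Proposition~\ref{prop:motion}(ii) with $\tau=\ell$. This pair is admissible. By~\eqref{eq:expansion}, $r\le C\eps$ and $|\Lambda(s_*,\mu_*,\alpha)-I_{s_*+\ell}|\le C\E$. Also, $\rho^2P(\alpha)\le2\rho^2h\le C\eps^2$. Thus,
\begin{equation}\label{eq:initial}
\Psi(s_*,\mu_*)\le\varphi(s_*,\mu_*)+C\E.
\end{equation}

Let $\xi$ and $m_t$ be the control and the motion produced by $\fu_{h,k}$ and $\Delta$. Let $s_j$ be the last node not exceeding $T-\ell$. Then $T-s_j<\ell+h\le2\ell$. Successive application of Lemma~\ref{lm:step} shows that $\Psi$ stays finite and that
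\begin{equation}\label{eq:sum}
\Psi(s_j,m_{s_j})+I_{s_j}[s_*,\mu_*,\xi]\le\Psi(s_*,\mu_*)+CT\E.
\end{equation}

Finally, consider any admissible pair at $(s_j,m_{s_j})$. By Corollary~\ref{cor:bounds},~\eqref{eq:short} and~\eqref{eq:near},
\[\varphi(s_j+\ell,\nu)\ge G(\nu)-C\E\ge G(m_{s_j})-\omega_G(r)-C\E.\]
The concavity of $\omega_G$ gives $\omega_G(r)\le\omega_G(\eps)(1+r^2/\eps^2)\le\E+A(s_j)r^2$. Since $\Lambda\ge-M\ell$ and $P\ge0$, we conclude, using~\eqref{eq:short} again, that
\[\Psi(s_j,m_{s_j})\ge G(m_{s_j})-C\E\ge J[s_j,m_{s_j},\xi]-C\E.\]
Together with~\eqref{eq:initial} and~\eqref{eq:sum}, this proves the theorem.
\end{proof}

\begin{corollary}\label{cor:rates}
Assume that the moduli $\omega_f$, $\omega_L$ and $\omega_G$ are linear. Let $[0,T]\times D_0\subset\Omega$, and let $Q$ be the set of positions reachable from $[0,T]\times D_0$. One can choose $k=k(h)$ so that, for small $h$,
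\[\mathfrak J[s_*,\mu_*,\fu_{h,k},\Delta]\le\varphi(s_*,\mu_*)+\varrho(h)\qquad\text{whenever }(s_*,\mu_*)\in Q,\ |\Delta|\le h.\]
Here $\varrho$ does not depend on $\varphi$ and satisfies:
\begin{enumerate}[label=(\alph*)]
\item $\varrho(h)=O(\sqrt h)$ in general;
\item $\varrho(h)=o(\sqrt h)$ if $D_0$ is compact in $\prd$;
\item $\varrho(h)=O(h^{1/2+1/(2d+2)})$ if all measures in $D_0$ are supported in one ball of $\rd$;
\item $\varrho(h)=O(h)$ if $f(t,x,m,u)=\sum_{i=1}^{k_0}g_i(u)f_i(t,x,m)$ with scalar functions $g_i$. This includes control-affine dynamics and all systems with finite $U$.
\end{enumerate}
\end{corollary}
\begin{proof}
The error in Theorem~\ref{th:feedback} is now $O((k+1)h+w_k(Q)\sqrt h)$. For (a), take $k=0$. For (d), take $k=k_0$ and notice that $w_{k_0}(Q)=0$.

Divide the cube $[-b,b]^d$ into $n^d$ equal cubes. The vector fields that are constant on each of them and vanish outside $[-b,b]^d$ form a space of dimension $dn^d$. Hence, for $k\ge dn^d$,
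\begin{equation}\label{eq:width}
w_k(Q)\le\frac{2\sqrt d\,C_fb}{n}+C_1\sup_{(s,\mu)\in Q}\Big(\int_{|x|>b}(1+R+|x|)^2\mu(dx)\Big)^{1/2}.
\end{equation}
In case (b), $Q$ is compact by Proposition~\ref{prop:motion}. Its measures thus have uniformly integrable second moments \cite[Proposition 7.1.5]{AGS}. By~\eqref{eq:width}, $w_k(Q)\to0$, and we take $k=\lfloor h^{-1/4}\rfloor$.

In case (c), the growth bound on $f$ and Gronwall's inequality keep all supports in a fixed ball. For a large fixed $b$, the last term in~\eqref{eq:width} vanishes. So, $w_k(Q)=O(k^{-1/d})$, and we take $k=\lfloor h^{-d/(2d+2)}\rfloor$.
\end{proof}

By Corollary~\ref{cor:bounds}, one may take $\varphi=\Val$. The estimates then measure the loss relative to the optimum.

\section{Lower bounds of the error}\label{sect:sharp}
In this section, $T=1$. Let $\operatorname{Err}_n(\mu)$ be the infimum of $J[0,\mu,\xi]-\Val(0,\mu)$ over ordinary controls that are constant on each interval $[i/n,(i+1)/n)$. On this partition, whose mesh is $h=1/n$, no strategy loses less than $\operatorname{Err}_n(\mu)$. This remains true for strategies that have memory and know the partition.

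\begin{theorem}\label{th:sharp}
In each of the following statements, the problem satisfies (C1)--(C5), $L=0$, and $f$ depends only on $x$ and $u$.
\begin{enumerate}[label=(\alph*)]
\item For every concave modulus $\omega$, there is a problem with $d=1$ and $\omega_G=\omega$ such that $\sup_{\mu\in\B_1}\operatorname{Err}_n(\mu)\ge\omega(n^{-1/2})/12$ for all $n$.
\item There is a problem with $d=1$ and Lipschitz $G$ such that, for every positive sequence $b_n\to0$, some $\mu\in\B_1$ satisfies $\operatorname{Err}_n(\mu)\ge b_nn^{-1/2}$ for infinitely many $n$.
\item For every $d$ and $\gamma>1/d$, there are a problem with Lipschitz $G$, a constant $c>0$ and measures $\mu_n$ supported in one ball such that $\operatorname{Err}_n(\mu_n)\ge cn^{-1/2-\gamma}$ for all $n$.
\item There is a problem with two controls and Lipschitz $G$ such that $\operatorname{Err}_n(\delta_0)\ge1/n$ for all odd $n$.
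\end{enumerate}
\end{theorem}
\begin{proof}
Statements (a)--(c) come from one construction. Let $z_0=0$. For $j\ge1$, take $z_j\in\rd$ and $r_j>0$ such that the open balls with centers $z_j$ and radii $2r_j$ are pairwise disjoint and do not contain $0$. Fix a unit vector $\mathbf e$, and put $Z\triangleq\{z_j:j\ge0\}$, $U\triangleq\R/2\pi\mathbb Z$,
\[\begin{split}
f(x,u)&\triangleq\sum_{j\ge1}\min\big\{r_j,(2r_j-|x-z_j|)_+\big\}\cos(ju)\,\mathbf e,\\
G(m)&\triangleq\omega\Big(\Big(\int\dist^2(x,Z)\,m(dx)\Big)^{1/2}\Big).
\end{split}\]
At each $x$, at most one term of the series is nonzero. The field $f$ is continuous in $u$ and $1$-Lipschitz in $x$. The argument of $\omega$ is $1$-Lipschitz in $m$, so $G$ has modulus $\omega$.

A particle at $z_0$ does not move. For $j\geq1$, a particle starting at $z_j$ stays within $r_j$ of this point and ends at $z_j+r_jc_j\mathbf e$, where $c_j\triangleq\int_0^1\cos(ju(t))\,dt$. Thus, for $\mu=\sum_{j\ge0}q_j\delta_{z_j}\in\prd$, the payoff is
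\[\omega\Big(\Big(\sum_{j\ge1}q_jr_j^2c_j^2\Big)^{1/2}\Big).\]
The control $u(t)=2\pi t$ shows that $\Val(0,\mu)=0$.

Now let $u(\cdot)$ take at most $n$ values. Let $\sigma$ be the average of the laws of $u(\cdot)$ and $-u(\cdot)$ under the Lebesgue measure on $[0,1]$. It has at most $2n$ atoms, and its Fourier coefficients are $c_{|j|}$. We use the classical positivity argument for power sums. The Fej\'er kernel
\[\mathcal F(\theta)\triangleq\sum_{|j|<4n}\Big(1-\frac{|j|}{4n}\Big)e^{ij\theta}\]
is nonnegative, and $\mathcal F(0)=4n$. Therefore,
\[1+2\sum_{j=1}^{4n}c_j^2\ge\iint\mathcal F(\theta-\theta')\,\sigma(d\theta)\sigma(d\theta')\ge4n\sum_\theta\sigma\{\theta\}^2\ge2.\]
Consequently,
\begin{equation}\label{eq:fejer}
\operatorname{Err}_n(\mu)\ge\omega\Big(\min_{1\le j\le4n}r_j\sqrt{q_j/2}\Big).
\end{equation}

For (a), take $z_j=4^j$ and $r_j=4^{j-1}$. Let $\mu_n$ have weights $q_j=16^{-j}/(4n)$ for $1\le j\le4n$, with the remaining mass at $0$. Then $\varsigma(\mu_n)=1$, and~\eqref{eq:fejer} gives
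\[\operatorname{Err}_n(\mu_n)\ge\omega\big((128n)^{-1/2}\big)\ge\omega(n^{-1/2})/12.\]

For (b), use the same data with $\omega(r)=r$. Choose $n_1<n_2<\dots$ such that $b_{n_i}\le(128\cdot2^i)^{-1/2}$, and put $\mu\triangleq\sum_{i\ge1}2^{-i}\mu_{n_i}\in\B_1$. By~\eqref{eq:fejer}, $\operatorname{Err}_{n_i}(\mu)\ge(128\cdot2^in_i)^{-1/2}\ge b_{n_i}n_i^{-1/2}$.

For (c), let $\omega(r)=r$ and $r_j=j^{-\gamma}$. The balls with indices $2^i\le j<2^{i+1}$ can be placed on a grid inside a cube of side $4\cdot2^{-i\gamma}\lceil2^{i/d}\rceil$. These sides are summable, so all the balls fit disjointly into a bounded set away from $0$. Apply~\eqref{eq:fejer} to the uniform distribution on $z_1,\ldots,z_{4n}$.

For (d), take $d=1$, $U=\{-1,1\}$, $f=u$ and $G(m)=\int|x|\,m(dx)$. Here $\Val(0,\delta_0)=0$, whereas a sum of an odd number of terms $\pm1/n$ has absolute value at least $1/n$.
\end{proof}

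One might hope to replace the family $\fu_{h,k}$ with one strategy whose loss tends to zero with the mesh. This is impossible, even if neither a rate nor uniformity in the initial position is requested.

\begin{theorem}\label{th:nouniversal}
There is a problem with $d=1$, $U=\{0,1\}$, $f=u$ and bounded Lipschitz $L$ and $G$ that has the following property. For every feedback strategy $\fu$, measurable or not, there are a position $(s_*,\mu_*)$, a number $c>0$ and partitions $\Delta$ of arbitrarily small mesh such that
\[\mathfrak J[s_*,\mu_*,\fu,\Delta]\ge\Val(s_*,\mu_*)+c.\]
\end{theorem}
\begin{proof}
Let $S\subset[0,1]$ be a compact nowhere dense set of Lebesgue measure $|S|\ge3/4$. Put
\[g(x)\triangleq4\,|S\cap(-\infty,x]|,\qquad G(m)\triangleq\int g\,dm,\qquad L(m)\triangleq-\int\arctan x\,m(dx).\]
The motions starting at a Dirac measure are $\delta_{y(t)}$, where $y$ is any nondecreasing $1$-Lipschitz function with the given initial value. We abbreviate $\fu[t,\delta_x]$ to $\fu(t,x)$ and put $Z_x\triangleq\{t\in(0,1):\fu(t,x)=0\}$.

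First, suppose that $Z_x$ is dense in some interval for some $x\notin S$. In this interval, choose $s_*$ and $s_*+b$ from $Z_x$, with $b>0$ so small that $[x,x+b]\cap S=\varnothing$. There are arbitrarily fine partitions of $[s_*,1]$ that contain $s_*+b$ and whose nodes in $[s_*,s_*+b]$ all lie in $Z_x$. The corresponding motion $y$ from $(s_*,\delta_x)$ stays at $x$ until time $s_*+b$. Compare it with the admissible motion
\[\tilde y(t)\triangleq\max\big\{y(t),\,x+\min\{t-s_*,b\}\big\}\ge y(t).\]
Since $g$ is constant on $[x,x+b]$, the terminal costs coincide. The running cost of $\tilde y$ is smaller by at least $c\triangleq\int_0^b(\arctan(x+t)-\arctan x)\,dt>0$. This settles the first case.

Now suppose that $Z_x$ is nowhere dense for every $x\notin S$. Call an open rectangle $\mathcal I\times\mathcal J\subset(0,1)\times\R$ \emph{good} if the set $\{x\in\mathcal J:\ Z_x\cap\mathcal I=\varnothing\}$ is dense in $\mathcal J$. Every open rectangle $\mathcal I\times\mathcal J$ contains a good one. Indeed, shrink $\mathcal J$ so that it misses $S$. For each $x\in\mathcal J$, the set $Z_x$ misses some subinterval of $\mathcal I$ with rational endpoints. By Baire's theorem, one such subinterval serves a somewhere dense set of points $x$. Hence, the union $\mathcal O$ of good rectangles is open and dense in $(0,1)\times\R$.

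For each open interval $\mathcal I\subset(0,1)$ with rational endpoints, the set
\[\{b\in\R:\ (t,t+b)\in\mathcal O\text{ for some }t\in\mathcal I\}\]
is open and dense. Choose $b\in(-1/8,1/8)$ belonging to all these sets. If $(t,t+b)$ lies in a good rectangle, then $\fu(t',t'+b)=1$ for some $t'$ arbitrarily close to $t$. So, the set $\mathcal T\triangleq\{t\in(0,1):\fu(t,t+b)=1\}$ is dense in $(0,1)$.

Take $s_*\in\mathcal T\cap(0,1/8)$ and $\mu_*\triangleq\delta_{s_*+b}$. There are arbitrarily fine partitions with all nodes except the last one in $\mathcal T$. Each of them produces the control $u\equiv1$. Compared with $u\equiv0$, this control saves at most $1/2$ of the running cost. It increases the terminal cost by
\[g(1+b)-g(s_*+b)\ge4\,|S\cap[1/4,7/8]|\ge3/2.\]
Thus, the statement holds with $c=1$.
\end{proof}

\appendix
\section{Estimates of trajectories}
\begin{proof}[Proof of Proposition~\ref{prop:motion}]
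We have
\[\|f(t,\cdot,m,u)\|_m\le C_1(1+2\varsigma(m)),\qquad|L(t,m,u)|\le\max_{t,u}|L(t,\delta_0,u)|+C_L\varsigma(m).\]
The first inequality and Gronwall's inequality bound $\varsigma(m_t)=\|X_t\|_\mu$ in terms of $\varsigma(\mu)$. Estimate~\eqref{eq:lip} follows from (C2), (C3) and $W_2(m,m')\le\|Z-Z'\|_\pi$. This proves (i).

Put $F(t,Z,u)\triangleq f(t,Z(\cdot),Z\sharp\mu,u)$ for $Z\in\LT{\mu}$. This map is continuous with values in $\LT{\mu}$, by~\eqref{eq:lip} and dominated convergence in $u$. The flow satisfies
\[X_t=\Id+\int_{[s,t]\times U}F(\theta,X_\theta,u)\,d\xi.\]
Hence, $\|X_t-\Id\|_\mu\le M(t-s)$. For $\theta\in[s,s+\tau]$, the integrand differs from $F(s,\Id,u)$ by at most $M\omega_f(\tau)+2C_fM\tau$. Likewise, $L(\theta,m_\theta,u)$ differs from $L(s,\mu,u)$ by at most $\omega_L(\tau)+C_LM\tau$. After enlarging $M$, this gives~\eqref{eq:expansion} for $\beta=\xi([s,s+\tau]\times\cdot)$.

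To make $\beta$ finitely supported, split $U$ into finitely many Borel sets on which $F(s,\Id,\cdot)$ and $L(s,\mu,\cdot)$ oscillate by at most $\tau$. Move the mass of each set to one of its points. Both integrals change by at most $\tau^2$, so (ii) holds after one more enlargement of $M$.

Gronwall's inequality in $\LT{\pi}$, with $\pi\in\Pi(\mu,\mu')$ optimal, gives
\[W_2(m_t[s,\mu,\xi],m_t[s,\mu',\xi])\le e^{2C_fT}W_2(\mu,\mu').\]
Combined with (i), (ii) and the semigroup property, this shows that $m_t$ and $I_t$ are locally Lipschitz in $(s,t,\mu)$, uniformly in $\xi$.

Finally, fix $(s,\mu)$. Let $\xi_n\to\xi$, and denote the corresponding flows by $X^n$ and $X$. The quantities
\[R_n(t)\triangleq\Big\|\int_{[s,t]\times U}F(\theta,X_\theta,u)\,d(\xi_n-\xi)\Big\|_\mu\]
are uniformly bounded and tend to zero for each $t$. Indeed, $\xi(\{s,t\}\times U)=0$, and the integrand is a uniform limit of finite sums of fixed vectors with continuous scalar coefficients. By Gronwall's inequality,
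\[\|X^n_t-X_t\|_\mu\le R_n(t)+2C_fe^{2C_fT}\int_s^tR_n(\theta)\,d\theta\to0.\]
The convergence of $I_t[s,\mu,\xi_n]$ follows from this, (C4) and the narrow convergence of $\xi_n$.
\end{proof}

\end{document}
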